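\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cp}{\mathbb{C}_+}
\DeclareMathOperator{\Tr}{Tr}

\title[Rightmost eigenvalue of chiral matrices]{A short proof of the sharp
Berry--Esseen bound for the rightmost eigenvalue of maximally non-Hermitian
chiral random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the complex Gaussian chiral Dirac matrix of size $2n+v$ at maximal
non-Hermiticity ($\tau=0$), and put $s_n=4n(n+v)/(2n+v)$. Ma and Meng showed
that, with their centering and scaling, the Kolmogorov distance between its
rightmost eigenvalue and the Gumbel law is
\[
\frac{25(\log\log s_n)^2}{16e\log s_n}\,(1+o(1)),\qquad n\to\infty,
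\]
however $v\ge0$ depends on $n$. We give a short proof which starts from the joint
eigenvalue density and treats all $v$ at once. It rests on a coupling that places
the logarithm of a Gamma variable below a Gaussian variable. This coupling
evaluates the trace of the matrix in the gap probability and also bounds its
operator norm. No asymptotics of Bessel functions or of the correlation kernel
are used, and no off-diagonal entry is estimated. The same argument gives an
explicit approximation of the distribution function with an error polynomially
small in $n$.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 60E15.

\section{Introduction}

The largest real part of the eigenvalues of a complex Ginibre matrix has Gumbel
fluctuations. This is due to Bender \cite{Bender}. Cipolloni, Erd\H{o}s,
Schr\"oder and Xu \cite{CESX} gave a direct proof with an error bound, and Hu and
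Ma \cite{HuMa} found the exact speed of convergence. The problem is harder than
the one for the spectral radius, which Kostlan's theorem \cite{Kostlan} turns into
a question about the maximum of independent variables.

We study the chiral counterpart, Osborn's model \cite{Osborn} for quantum
chromodynamics with a chemical potential, at the value $\tau=0$ of its
non-Hermiticity parameter. Fix integers $n\ge1$ and $v\ge0$. Take two
$(n+v)\times n$ matrices $P,Q$ such that the real and imaginary parts of all their
entries are independent $N(0,\frac1{4n})$ variables, and form
\[
\mathcal D=\begin{pmatrix}0&P+Q\\ (P-Q)^*&0\end{pmatrix}.
\]
Almost surely the nonzero eigenvalues of $\mathcal D$ are
$\pm\sigma_1,\dots,\pm\sigma_n$ with $\sigma_i\in\Cp:=\{z:\Re z>0\}$. By
\cite{Osborn} (see also \cite{AB}), the $\sigma_i$, listed in random order, have a
density on $\Cp^n$ proportional to
\begin{equation}\label{jpdf}
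\prod_{1\le i<j\le n}|z_i^2-z_j^2|^2\prod_{i=1}^n w(z_i),
\qquad w(z)=|z|^{2v+2}K_v(2n|z|^2).
\end{equation}
All we need to know about the modified Bessel function $K_v$ is the formula
\cite[(10.32.10)]{DLMF}, in the form
\begin{equation}\label{bessel}
2y^{v/2}K_v(2\sqrt y)=\int_0^\infty u^{v-1}e^{-u-y/u}\,du,\qquad y>0.
\end{equation}

For the spectral radius of $\mathcal D$, the Gumbel limit was obtained by Chang,
Jiang and Qi \cite{CJQ} and its rate by Ma and Wang \cite{MaWang}. For the
rightmost eigenvalue, the Gumbel limit with $v$ fixed is contained in the work of
Akemann and Bender \cite{AB}, and the sharp rate for arbitrary $v$ is the main
theorem of Ma and Meng \cite{MM}. Their proof expands the correlation kernel on
and off the diagonal, using different Bessel asymptotics for $v\ll\log n$ and for
$v\gtrsim\log n$. It then estimates a trace and a Hilbert--Schmidt norm by
Laplace's method.

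Ma and Meng have since treated Ginibre products \cite{MMprod}, radial Coulomb
gases \cite{MMgas} and truncated unitary matrices \cite{MMtrunc}. These papers are
the closest to ours in method. They work in the basis of monomials and write the
trace in terms of radial variables and an independent uniform angle, as we shall.
They still rely on sharp asymptotics for the individual terms of the trace and on
a separate Hilbert--Schmidt estimate. Our purpose is to prove the theorem of
\cite{MM} without either step.

Let
\begin{gather*}
R_n=\Bigl(\frac n{n+v}\Bigr)^{1/4}\max_{1\le i\le n}\Re\sigma_i,\qquad
s_n=\frac{4n(n+v)}{2n+v},\\
c_n=\frac54\log\log s_n+\log(2^{1/4}\pi),\qquad \gamma_n=\frac12\log s_n-c_n .
\end{gather*}
The normalized variable of \cite{MM} is
\[
X_n=\sqrt{2s_n\log s_n}\,(R_n-1)-\gamma_n .
\]

\begin{thm}\label{main}
Let $\tau=0$. As $n\to\infty$, uniformly in $v\ge0$ and $t\in\mathbb R$,
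\begin{equation}\label{expansion}
\PP(X_n\le t)-e^{-e^{-t}}
=\frac{25(\log\log s_n)^2}{16\log s_n}\,e^{-t-e^{-t}}
+O\Bigl(\frac{\log\log s_n}{\log s_n}\Bigr).
\end{equation}
In particular, for every sequence $v=v_n\ge0$,
\begin{equation}\label{BE}
\sup_{t\in\mathbb R}\bigl|\PP(X_n\le t)-e^{-e^{-t}}\bigr|
=\frac{25(\log\log s_n)^2}{16e\log s_n}\,(1+o(1)).
\end{equation}
\end{thm}

\begin{rmk}
Formula \eqref{BE} is \cite[Theorem 1]{MM}. The large and moderate deviations in
\cite[Theorem 2]{MM} are not considered here.
\end{rmk}

As in the earlier proofs, the distribution function of $R_n$ is a determinant
$\det(I-M)$, which we compare with $e^{-\Tr M}$. Two observations make this short.
First, after scaling, each logarithmic radial variable equals a Gaussian variable
minus a \emph{nonnegative} error. The $L^1$ norm of the error is therefore a
difference of two explicit means, and the Cauchy--Schwarz inequality lets us
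replace the trace by a Gaussian integral. Second, the half-plane $\{\Re z>r\}$ lies
outside the disc of radius $r$, and on the exterior of a disc the monomials are
orthogonal. So $M$ is dominated by a diagonal matrix, whose entries the same
coupling bounds by one Gaussian tail.

The ingredients are classical. The diagonal structure on radial sets goes back to
\cite{Kostlan}; see also \cite{HKPV}, and \cite{CJQ} for the present model. Products
of Gamma variables describe the moduli for matrix products in \cite{AS}. The fact
that a monotone likelihood ratio reduces a transport distance to a difference of
means can be found in \cite{LRS}, and a related Gaussian domination of Gamma laws
in \cite{Harremoes}. What we add is their use to remove the asymptotic analysis
from this problem.

The proof also identifies a distribution function that is much closer to the true
one than the Gumbel law is. With $Z$ standard normal, set
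\[
\mu_n(x)=\frac{2s_n^{1/4}}{3\pi}\,\EE\,(Z-x)_+^{3/2},\qquad
F_n(x)=\PP\bigl(2\sqrt{s_n}\log R_n\le x\bigr).
\]

\begin{thm}\label{poly}
Let $\tau=0$. As $n\to\infty$, uniformly in $v\ge0$,
\[
\sup_{x\in\mathbb R}\bigl|F_n(x)-e^{-\mu_n(x)}\bigr|
=O\bigl(n^{-1/8}(\log n)^{5/4}\bigr).
\]
\end{thm}

Section 2 sets up the determinant and estimates the trace and the norm of $M$.
Both theorems are deduced in Section 3. Three elementary lemmas stated in
Section 2 are proved in Section 4.

We write $a=O(b)$ or $|a|\lesssim b$ when $|a|\le Cb$ for an absolute constant $C$.
In particular, $C$ never depends on $v$. We write $a\asymp b$ when
$a\lesssim b\lesssim a$, and $a_+=\max(a,0)$. The symbol $G_a$ denotes a random
variable with density $u^{a-1}e^{-u}/\Gamma(a)$ on $(0,\infty)$.

\section{Preliminaries}

Everything in this section holds for all $n\ge1$ and $v\ge0$. Put
\[
\rho=\Bigl(\frac{n+v}n\Bigr)^{1/4},\qquad \delta=\frac2{\sqrt{s_n}},
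\qquad\text{so that}\qquad
\delta^2=\frac1n+\frac1{n+v}\in\Bigl[\frac1n,\frac2n\Bigr].
\]
For $0\le k<n$, let $\varphi_k$ be the function $z^{2(n-1-k)}\sqrt{w(z)}$,
normalized in $L^2(\Cp)$. Since $\int_{-\pi/2}^{\pi/2}e^{2im\theta}d\theta=0$ for
every integer $m\ne0$, the $\varphi_k$ are orthogonal on $\{z\in\Cp:|z|>r\}$ for
each $r\ge0$. By the Vandermonde formula, \eqref{jpdf} is proportional to
$|\det(\varphi_k(z_i))|^2$. Andr\'eief's identity, obtained by expanding the
determinants, states that for a Borel set $B\subset\Cp$
\[
\frac1{n!}\int_{B^n}|\det(\varphi_k(z_i))|^2\prod_{i=1}^n d^2z_i
=\det\Bigl(\int_B\overline{\varphi_j}\,\varphi_k\,d^2z\Bigr)_{0\le j,k<n}.
\]
The right side equals $1$ for $B=\Cp$. Taking $B=\Cp\setminus A(x)$, where
$A(x)=\{z:\Re z>\rho e^{\delta x/4}\}$, we therefore get
\begin{equation}\label{gap}
F_n(x)=\det(I-M(x)),\qquad
M(x)=\Bigl(\int_{A(x)}\overline{\varphi_j}\,\varphi_k\,d^2z\Bigr)_{0\le j,k<n}.
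\end{equation}

Let $\zeta_k$ be a random point of $\Cp$ with density $|\varphi_k|^2$, and write
\[
\zeta_k=\rho\,e^{\delta Y_k/4}\,e^{i\Theta_k}.
\]
The density is radial, so $\Theta_k$ is uniform on $(-\frac\pi2,\frac\pi2)$ and
independent of $Y_k$. The next three lemmas are proved in Section 4.

\begin{lem}\label{gammalem}
For $0\le k<n$, with $G_{n-k}$ and $G'_{n+v-k}$ independent Gamma variables,
\[
\delta Y_k\overset{d}{=}\log\frac{G_{n-k}}n+\log\frac{G'_{n+v-k}}{n+v}.
\]
\end{lem}

\begin{lem}\label{couplem}
For each $0\le k<n$, one can couple $Y_k$ with a standard normal variable $Z$ so
that
\[
Y_k=Z-k\delta-\Delta_k,\qquad \Delta_k\ge0,\qquad
\EE\Delta_k\le8\delta(1+k^2\delta^2)^2 .
\]
\end{lem}

\begin{lem}\label{intlem}
For $x\ge1$,
\[
\mu_n(x)=\frac{s_n^{1/4}e^{-x^2/2}}{2^{3/2}\pi x^{5/2}}\bigl(1+O(x^{-2})\bigr).
\]
\end{lem}

We first use the coupling to compute the trace.

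\begin{lem}\label{trlem}
For $x\ge0$, we have $\Tr M(x)=\mu_n(x)+O(e^{-x^2/4})$.
\end{lem}

\begin{proof}
Let $p_k=\PP(\zeta_k\in A(x))$ for $k<n$ and $p_k=0$ for $k\ge n$, so that
$\Tr M(x)=\sum_{k\ge0}p_k$. Put
\[
W_k=(Z-x-k\delta)_+,\qquad q_k=e^{-(x+k\delta)^2/4}.
\]
For $y\ge0$, both $\PP(Z>y)$ and $\EE[Z\mathbf 1_{\{Z>y\}}]$ are at most
$e^{-y^2/2}$. Hence
\begin{equation}\label{tails}
\PP(W_k>0)\le q_k^2,\qquad \EE W_k\le q_k^2,\qquad \EE\sqrt{W_k}\le q_k .
\end{equation}
We show that for every $k\ge0$,
\begin{equation}\label{term}
\Bigl|p_k-\frac{\sqrt{2\delta}}\pi\,\EE\sqrt{W_k}\Bigr|
\lesssim\delta(1+k^2\delta^2)\,q_k .
\end{equation}
If $k\ge n$, this follows from \eqref{tails}, because then $k\delta^2\ge1$ and
$\delta(1+k^2\delta^2)\ge\delta+\delta^{-1}\ge\sqrt\delta$.

Let $k<n$. The point $\zeta_k$ lies in $A(x)$ exactly when
$\cos\Theta_k>e^{-\delta(Y_k-x)/4}$. Also $\arccos(e^{-u})=\sqrt{2u}+O(u)$ for all
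$u\ge0$, by Taylor's formula near $0$ and trivially elsewhere. Averaging over
$\Theta_k$ gives
\begin{align*}
p_k&=\frac2\pi\,\EE\arccos\bigl(e^{-\delta(Y_k-x)_+/4}\bigr)\\
&=\frac{\sqrt{2\delta}}\pi\,\EE\sqrt{(Y_k-x)_+}+O\bigl(\delta\,\EE(Y_k-x)_+\bigr).
\end{align*}
By Lemma \ref{couplem}, $(Y_k-x)_+=(W_k-\Delta_k)_+\le W_k$. So the last error term
is $O(\delta q_k)$, and by the Cauchy--Schwarz inequality and \eqref{tails},
\[
0\le\EE\sqrt{W_k}-\EE\sqrt{(Y_k-x)_+}
\le\EE\bigl[\sqrt{\Delta_k}\,\mathbf 1_{\{W_k>0\}}\bigr]
\le\sqrt{8\delta}\,(1+k^2\delta^2)\,q_k .
\]
This proves \eqref{term}.

Since $q_k\le e^{-x^2/4}e^{-k^2\delta^2/4}$, the right side of \eqref{term} is
$O(\delta e^{-k\delta}e^{-x^2/4})$, and its sum over $k\ge0$ is $O(e^{-x^2/4})$.
Finally, $f(a)=\EE(Z-x-a)_+^{1/2}$ is decreasing and $f(0)\le e^{-x^2/4}$, so
\[
\sum_{k\ge0}\EE\sqrt{W_k}=\frac1\delta\int_0^\infty f(a)\,da+O(f(0))
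=\frac2{3\delta}\,\EE(Z-x)_+^{3/2}+O(e^{-x^2/4}).
\]
Multiply by $\sqrt{2\delta}/\pi$ and use $\sqrt{2/\delta}=s_n^{1/4}$ to conclude.
\end{proof}

To pass from the trace to the determinant, we need only the inequality $Y_k\le Z$.

\begin{lem}\label{normlem}
For $x\ge0$, the eigenvalues of $M(x)$ lie in $[0,\PP(Z>x)]$, and
\[
0\le e^{-\Tr M(x)}-\det(I-M(x))\le\PP(Z>x).
\]
\end{lem}

\begin{proof}
Put $p=\PP(Z>x)\le\frac12$ and $T=\Tr M(x)$. The set $A(x)$ is contained in
$E=\{z\in\Cp:|z|>\rho e^{\delta x/4}\}$, on which the $\varphi_k$ are orthogonal.
For a unit vector $a\in\mathbb C^n$, Lemma \ref{couplem} thus gives
\[
0\le a^*M(x)a=\int_{A(x)}\Bigl|\sum_ka_k\varphi_k\Bigr|^2
\le\int_E\Bigl|\sum_ka_k\varphi_k\Bigr|^2
=\sum_k|a_k|^2\,\PP(Y_k>x)\le p,
\]
which is the first assertion. For $0\le\lambda\le p\le\frac12$ we have
$e^{-(1+p)\lambda}\le e^{-\lambda-\lambda^2}\le1-\lambda\le e^{-\lambda}$. Taking the
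product over the eigenvalues of $M(x)$, we obtain
\[
0\le e^{-T}-\det(I-M(x))\le e^{-T}(1-e^{-pT})\le pTe^{-T}\le p.\qedhere
\]
\end{proof}

\section{Proof of Theorems}

Formula \eqref{gap} and Lemmas \ref{trlem} and \ref{normlem} show that
\begin{equation}\label{key}
F_n(x)=e^{-\mu_n(x)}+O(e^{-x^2/4}),\qquad x\ge0 .
\end{equation}
The rest is calculus. Write $\ell=\log s_n$ and let $n$ be large. Since
$2n\le s_n\le4n$, how large does not depend on $v$.

\subsection{Proof of Theorem \ref{main}}
Let $\Lambda(t)=e^{-e^{-t}}$, and suppose first that $|t|\le\log\ell$. By the
definition of $X_n$, we have $\PP(X_n\le t)=F_n(x)$ with
\[
x=2\sqrt{s_n}\,\log\Bigl(1+\frac{\gamma_n+t}{\sqrt{2s_n\ell}}\Bigr)
=\sqrt{\frac2\ell}\,\Bigl(\frac\ell2+t-c_n\Bigr)+O\Bigl(\frac\ell{\sqrt{s_n}}\Bigr).
\]
As $t-c_n=O(\log\ell)$, it follows that
\[
x=\sqrt{\frac\ell2}\,\Bigl(1+O\Bigl(\frac{\log\ell}\ell\Bigr)\Bigr),\qquad
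\frac{x^2}2=\frac\ell4+t-c_n+\frac{(t-c_n)^2}\ell+O\Bigl(\frac1\ell\Bigr).
\]
Insert these in Lemma \ref{intlem}. Because $s_n^{1/4}=e^{\ell/4}$ and
$2^{3/2}\pi(\ell/2)^{5/4}=e^{c_n}$, we find
\[
\mu_n(x)=e^{-t-\varepsilon},\qquad
\varepsilon=\frac{(t-c_n)^2}\ell+O\Bigl(\frac{\log\ell}\ell\Bigr).
\]
Moreover $e^{-x^2/4}\le e^{-\ell/9}$, so \eqref{key} reads
$\PP(X_n\le t)=\Lambda(t+\varepsilon)+O(1/\ell)$. The functions $\Lambda''(t)$ and
$(1+t^2)\Lambda'(t)$ are bounded on $\mathbb R$, and $\varepsilon^2=O(1/\ell)$.
Taylor's formula and $c_n=\frac54\log\ell+O(1)$ therefore give
\[
\PP(X_n\le t)-\Lambda(t)=\varepsilon\Lambda'(t)+O\Bigl(\frac1\ell\Bigr)
=\frac{25(\log\ell)^2}{16\ell}\,\Lambda'(t)+O\Bigl(\frac{\log\ell}\ell\Bigr).
\]
This is \eqref{expansion} for $|t|\le\log\ell$.

For $|t|\ge\log\ell$ we have $\Lambda'(t)\lesssim1/\ell$, so the main term in
\eqref{expansion} is $O(\log\ell/\ell)$. Also $\Lambda(-\log\ell)$ and
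$1-\Lambda(\log\ell)$ are at most $1/\ell$. The case $t=\pm\log\ell$, already proved,
then shows that
\[
\PP(X_n\le-\log\ell)+\PP(X_n>\log\ell)\lesssim\frac{\log\ell}{\ell}.
\]
By monotonicity of the two distribution functions, the left side of
\eqref{expansion} is $O(\log\ell/\ell)$ for all $|t|\ge\log\ell$. So
\eqref{expansion} holds on the whole line. Since
$\max_t\Lambda'(t)=\Lambda'(0)=1/e$, it implies \eqref{BE}. \qed

\subsection{Proof of Theorem \ref{poly}}
Let $x_0=(\ell/2-5\log\ell)^{1/2}$, so that $e^{-x_0^2/4}=s_n^{-1/8}\ell^{5/4}$. For
$x\ge x_0$ the bound follows from \eqref{key}. By Lemma \ref{intlem},
$\mu_n(x_0)\asymp\ell^{5/4}$, so $e^{-\mu_n(x_0)}\le1/s_n$, and \eqref{key} gives
$F_n(x_0)\lesssim s_n^{-1/8}\ell^{5/4}$. Both $F_n$ and $e^{-\mu_n}$ are nonnegative
and nondecreasing, so the bound also holds for $x<x_0$. \qed

\section{Proofs of Lemmas}

\begin{proof}[\bf Proof of Lemma \ref{gammalem}]
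Put $a=n-k$. In polar coordinates, $|\zeta_k|$ has density proportional to
$r^{4a+2v-1}K_v(2nr^2)$. Hence $n^2|\zeta_k|^4$ has density proportional to
\[
2y^{a+v/2-1}K_v(2\sqrt y)
=\int_0^\infty\Bigl(\frac yu\Bigr)^{a-1}e^{-y/u}\;u^{a+v-1}e^{-u}\,\frac{du}u,
\]
where we used \eqref{bessel}. Up to a constant, this is the density of
$G_aG'_{a+v}$. It remains to note that
$e^{\delta Y_k}=n^2|\zeta_k|^4/(n(n+v))$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{couplem}]
Let $m\in\{n,n+v\}$. The variables $U=\log(G_{m-k}/m)$ and
$V\sim N(-\frac km,\frac1m)$ have densities
\[
f_U(u)\propto e^{(m-k)u-me^u},\qquad f_V(u)\propto e^{-ku-mu^2/2}.
\]
The derivative of $\log(f_U/f_V)$ is $m(1+u-e^u)$, which is negative for $u\ne0$.
So $f_U-f_V$ changes sign exactly once, from positive to negative. As it has
integral zero, $\PP(U\le u)\ge\PP(V\le u)$ for all $u$. Realizing $U$ and $V$ as
quantile transforms of one uniform variable, we get $U\le V$.

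Let $\psi=\Gamma'/\Gamma$, so that $\EE\log G_a=\psi(a)$. The convexity of
$\log\Gamma$ gives $\psi(a)+\frac1a=\psi(a+1)\ge\log a$. Together with
$\log\frac m{m-k}\le\frac k{m-k}$, this yields
\[
\EE(V-U)=\log m-\psi(m-k)-\frac km\le\frac{k+1}{m-k}-\frac km
=\frac{1+k^2/m}{m-k}\le\frac{1+k^2/n}{n-k}.
\]
The ratio $n/(n-k)$ is at most $2$ if $k\le n/2$, and at most $n\le4k^2/n$
otherwise. Since $1/n\le\delta^2$, we conclude that
\[
\EE(V-U)\le4\delta^2(1+k^2\delta^2)^2 .
\]

Now take independent pairs $(U,V)$ and $(U',V')$ of this kind for $m=n$ and for
$m=n+v$. By Lemma \ref{gammalem} we may take $Y_k=(U+U')/\delta$. Since
$V+V'\sim N(-k\delta^2,\delta^2)$, the variable $Z=(V+V')/\delta+k\delta$ is standard
normal, and $\Delta_k=(V-U+V'-U')/\delta$ has the stated properties.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{intlem}]
Using $1-u^2/2\le e^{-u^2/2}\le1$, we have
\[
\EE(Z-x)_+^{3/2}=\frac{e^{-x^2/2}}{\sqrt{2\pi}}\int_0^\infty u^{3/2}e^{-xu-u^2/2}\,du
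=\frac{\Gamma(5/2)\,e^{-x^2/2}}{\sqrt{2\pi}\,x^{5/2}}\bigl(1+O(x^{-2})\bigr).
\]
The lemma follows from $\Gamma(5/2)=3\sqrt\pi/4$.
\end{proof}

\end{document}
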